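\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\QBF}{\ensuremath{\mathsf{QBF}}}
\newcommand{\SAT}{\ensuremath{\mathsf{SAT}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\Q}[2]{\ensuremath{\mathsf{QBF}(#1)\text{-}#2}}
\newcommand{\gad}[1]{\langle #1\rangle}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\NAE}{\mathrm{NAE}}
\newcommand{\NEQ}{\mathrm{NEQ}}
\newcommand{\Odd}{\mathrm{Odd}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{A dichotomy for bounded degree quantified Boolean constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

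\maketitle

\begin{abstract}
Oijid showed that \QBF\ is polynomial when every variable appears in at most two clauses, and \PSPACE-complete when three are allowed. We determine what happens when clauses are replaced by the relations of an arbitrary finite Boolean language $\Gamma$. We treat every bound $d\ge 2$ on the number of occurrences of a variable, and we do not assume that constants are available. For $d\ge 3$, the problem is polynomial if $\Gamma$ is Horn, dual Horn, bijunctive or affine, and \PSPACE-complete otherwise. For $d=2$ there is one more polynomial case: each relation of $\Gamma$ is a conjunction, on pairwise disjoint sets of variables, of disjunctions of linear equations modulo~$2$. All the remaining languages are \PSPACE-complete. They include the 1-in-3 relation, whose unquantified degree two problem is solved by matching. As a consequence, a two-player game in which a perfect matching is built along a prescribed order of the edges is \PSPACE-complete on cubic graphs.
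\end{abstract}

\section{Introduction}

There are two classical ways to restrict \SAT. One can restrict the type of the constraints, and Schaefer~\cite{Schaefer} found in 1978 which types are polynomial and which are \NP-complete. One can also restrict how often a variable is used, and Tovey~\cite{Tovey} showed in 1984 that, for clauses, hardness begins at three occurrences. Both results have analogues for \QBF, the \PSPACE-complete problem of evaluating a quantified formula~\cite{SM}. The classification by type was stated by Schaefer for formulas with constants, and proved without constants by Dalmau~\cite{Dalmau} and by Creignou, Khanna and Sudan~\cite{CKS}. The analogue of Tovey's theorem was obtained by Oijid~\cite{Oijid}, who used it to prove that positional games are hard on hypergraphs of bounded degree. Here we impose both restrictions at once.

A \emph{relation} on a finite set $V$ of variables is a subset of $\{0,1\}^V$, and a \emph{language} is a set of relations. A \emph{$\Gamma$-formula} is an expression $Q_1x_1\dots Q_nx_n\,\varphi$, where $Q_i\in\{\exists,\forall\}$ and $\varphi$ is a conjunction of constraints $R(v_1,\dots,v_k)$, with $R\in\Gamma$ and each $v_i$ a variable. The \emph{degree} of a variable is its number of occurrences in $\varphi$. A variable may be repeated inside a constraint, and each repetition counts. The problem \Q{\Gamma}{d} asks whether a closed $\Gamma$-formula whose variables all have degree at most $d$ is true. We often read a formula as a game. The variables receive their values in the order of the prefix, the existential ones from Satisfier and the universal ones from Falsifier, and Satisfier wins if $\varphi$ holds at the end.

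A relation is \emph{Horn}, \emph{dual Horn} or \emph{bijunctive} if it is a conjunction of clauses having, respectively, at most one positive literal, at most one negative literal, or at most two literals. It is \emph{affine} if it is the (possibly empty) solution set of a linear system over $\mathbb F_2$. A language has one of these properties if all its relations have it, and a language with one of the four is called \emph{Schaefer}. For a finite Schaefer language, quantified formulas of any degree can be evaluated in polynomial time~\cite{Schaefer,APT,KKF,CKS}.

We need a fifth property. A \emph{linear clause} is a disjunction of linear equations over $\mathbb F_2$, or equivalently a relation whose complement is affine. Ordinary clauses, parity constraints and not-all-equal constraints are linear clauses. We call a language \emph{coaffine} if each of its relations is a conjunction of linear clauses on pairwise disjoint sets of variables.

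\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite Boolean language.
\begin{enumerate}
\item \Q{\Gamma}{2} is polynomial if $\Gamma$ is Schaefer or coaffine, and \PSPACE-complete otherwise.
\item For $d\ge3$, \Q{\Gamma}{d} is polynomial if $\Gamma$ is Schaefer, and \PSPACE-complete otherwise.
\end{enumerate}
The polynomial cases need no bound on the degree of the universal variables. The hard cases remain hard when the universal variables have degree at most~$2$.
\end{theorem}

In degree one the constraints share no variable and can be evaluated separately, so Theorem~\ref{thm:main} settles all the degrees.

The earlier results that we know on quantified formulas of bounded degree concern particular languages. Besides the two theorems of Oijid on clauses, Haviv, Regev and Ta-Shma~\cite{HRT} studied clauses at fixed levels of the polynomial hierarchy, and D\"ocker, Dorn, Linz and Semple~\cite{DDLS} studied clauses and not-all-equal constraints with a $\forall\exists$ prefix.

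General languages have been considered in the unquantified setting, under the assumption that they contain the two \emph{constants} $\{0\}$ and $\{1\}$. There, degree three is as hard as unbounded degree~\cite{DF}. Feder~\cite{Feder} proved that so is degree two, unless all the relations are delta-matroids. The delta-matroid case generalizes perfect matching, and algorithms for various subclasses were given by Feder, by Dalmau and Ford~\cite{DF}, and by Kazda, Kolmogorov and Rol\'inek~\cite{KKR}, among others. Theorem~\ref{thm:main} does not depend on these algorithms, and it shows that the boundary lies elsewhere for quantified formulas. The reason is that one universal variable of degree two lets Falsifier choose which of two tests is applied to a value. The value must then pass both tests, although it is read only once.

In Section~\ref{sec:const}, we give the algorithm for coaffine languages and prove the hardness results for languages that express both constants. In Section~\ref{sec:noconst}, we remove this assumption. The usual method, which keeps one variable as a reference value for the whole formula, creates a variable of large degree, so other arguments are needed. In Section~\ref{sec:matching}, we deduce that a perfect matching game is \PSPACE-complete on cubic graphs. The only complexity results that we assume are the algorithms for Schaefer languages and the \PSPACE-completeness of \QBF\ with clauses of size at most three.

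\section{Complexity of bounded degree quantified constraints}\label{sec:const}

\subsection{Coaffine languages are polynomial in degree two}

Oijid~\cite{Oijid} evaluates a formula of degree two by eliminating its innermost variable with resolution. We follow the same plan with the resolution rule for linear clauses, which is known from proof complexity and \SAT\ solving~\cite{IS,BS}.

\begin{theorem}\label{thm:algo}
A quantified conjunction of linear clauses, given by their equations, can be evaluated in polynomial time if each existential variable appears in at most two of the linear clauses.
\end{theorem}

\begin{proof}
Write each linear clause as $\neg A$, where $A$ is a linear system. A variable appears in it if it has a nonzero coefficient in some equation. Let $x$ be the innermost variable. If $x$ appears in $A$, one step of Gaussian elimination rewrites $A$ as $(x=f)\wedge A'$, where $x$ appears neither in the affine form $f$ nor in $A'$. We remove $x$ from the prefix after applying one of the following rules.
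\begin{enumerate}
\item If $x$ is universal, replace each linear clause $\neg((x=f)\wedge A')$ by $\neg A'$.
\item If $x$ is existential and appears in at most one linear clause, delete this clause, if there is one.
\item If $x$ is existential and appears in $\neg((x=f)\wedge A')$ and in $\neg((x=g)\wedge B')$, replace these two by $\neg(A'\wedge B'\wedge (f+g=1))$.
\end{enumerate}
The first rule is correct because $\forall$ distributes over conjunction. The second is correct because Satisfier can play $x=f+1$. In the third, each of the two clauses excludes at most one value of $x$, and both values are excluded exactly when $A'$ and $B'$ hold and $f\ne g$.

No rule increases the total number of equations, or the number of linear clauses in which a variable appears. Hence all the variables are eliminated in polynomial time, and only equations between constants remain.
\end{proof}

If $\Gamma$ is coaffine, we split each constraint into its linear clauses. These use disjoint sets of argument positions, so a variable of degree at most two appears in at most two of them. Theorem~\ref{thm:algo} therefore applies to \Q{\Gamma}{2}.

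\subsection{Gadgets and prime implicates}

A \emph{gadget} over $\Gamma$ is a $\Gamma$-formula whose free variables have degree at most one and whose quantified variables have degree at most two. We denote by $\gad\Gamma$ the set of relations defined by gadgets over $\Gamma$. This notation, and the lemmas that do not mention complexity, also apply to infinite languages.

\begin{lemma}\label{lem:subst}
If $\Delta\subseteq\gad\Gamma$, then $\gad\Delta\subseteq\gad\Gamma$. If moreover $\Delta$ and $\Gamma$ are finite and $d\ge2$, then \Q{\Delta}{d} reduces to \Q{\Gamma}{d}.
\end{lemma}

\begin{proof}
Replace each constraint by its gadget, with new quantified variables, and move their quantifiers to the end of the prefix. No old degree increases, and the new variables have degree at most two.
\end{proof}

Thus $\gad\Gamma$ is closed under quantifying a variable. It is also closed under the two \emph{loops}, which turn $R(x,y,a)$ into $\exists u\,R(u,u,a)$ and $\forall u\,R(u,u,a)$. If $\{b\}\in\gad\Gamma$, it is closed under \emph{fixing} a variable to $b$. On the other hand, we may not in general identify two variables and leave them free.

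All our reductions start from the next lemma. Let $\Cl$ be the language of all clauses of size $1$, $2$ or $3$, and let the \emph{fork} be the relation
\[F(x,y,z)=x\vee(y\wedge z).\]
The degree three statement is known~\cite{HRT,Oijid} and uses Tovey's cycle of implications.

\begin{lemma}\label{lem:base}
\Q{\Cl}{3} and \Q{\Cl\cup\{F\}}{2} are \PSPACE-complete, even when the universal variables have degree at most two.
\end{lemma}

\begin{proof}
Take a $\Cl$-formula of arbitrary degree. For each variable $x$ with $k\ge1$ occurrences, replace $Qx$ by $Qx\,\exists x_1\dots\exists x_k$, use $x_j$ for the $j$th occurrence, and add the implications $x\to x_1$, $x_1\to x_2$, \dots, $x_k\to x$. Satisfier has to give the value of $x$ to every $x_j$, so the truth value is unchanged. Now $x$ has degree two and each $x_j$ has degree three.

Two of the three occurrences of $x_j$ are the same literal $\ell$. Replace them by $\neg y$ and $\neg z$, for new innermost existential variables $y$ and $z$, and add the constraint $\ell\vee(y\wedge z)$. The best choice for Satisfier is $y=z=\neg\ell$, so the truth value is again unchanged, and all the degrees become two. If $\ell=\neg x_j$, the new constraint is expressed as $\exists u\,(\neg x_j\vee\neg u)\wedge F(u,y,z)$.
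\end{proof}

We view $\{0,1\}^V$ both as a vector space over $\mathbb F_2$ and as a hypercube graph. We write $e_x$ for the unit vector of $x$, and $\zero,\one$ for the constant tuples. The \emph{parity relations} $\Even_n$ and $\Odd_n$ consist of the $n$-tuples of even and of odd weight. A relation $R$ on $V$ is \emph{full} if it equals $\{0,1\}^V$, and $R[S]$ is its projection on $S\subseteq V$. A \emph{hole} of $R$ is a point outside $R$ whose neighbours all belong to $R$. Following Feder~\cite{Feder}, we call $R$ \emph{co-independent} if every point outside $R$ is a hole. Equivalently, $\exists x\,R$ is full for every $x$.

A clause is an \emph{implicate} of $R$ if every tuple of $R$ satisfies it, and it is \emph{prime} if no proper subclause is an implicate. Clauses are always on distinct variables, and the set of these variables is the \emph{support}. The following facts are immediate from the definitions.
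\begin{itemize}
\item A relation is the conjunction of its prime implicates.
\item The prime implicates of $R[S]$ are those of $R$ whose support is contained in $S$.
\item A clause with support $S$ is a prime implicate of $R$ if and only if the point of $\{0,1\}^S$ that falsifies it is a hole of $R[S]$.
\end{itemize}
Two clauses \emph{cross} if their supports are distinct and intersect. They \emph{clash} if one contains the negation of a literal of the other.

\begin{lemma}\label{lem:criterion}
Suppose that no relation of $\gad\Gamma$ has two crossing prime implicates, and that every co-independent relation of $\gad\Gamma$ is a linear clause. Then $\Gamma$ is coaffine.
\end{lemma}

\begin{proof}
The empty relation is a linear clause, so let $R\in\Gamma$ be nonempty. The distinct supports $S_1,\dots,S_k$ of its prime implicates are pairwise disjoint, and $R$ is the conjunction of the relations $R[S_i]\in\gad\Gamma$. All the prime implicates of $R[S_i]$ have support $S_i$. Hence $R[S_i]$ is co-independent, and so it is a linear clause.
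\end{proof}

\begin{lemma}\label{lem:affine}
Let $R$ be a relation of arity $n\ge1$.
\begin{enumerate}
\item If $R$ is not affine but $\exists x\,R$ is affine for every $x$, then $R$ is co-independent.
\item If $R$ is co-independent, then it is a parity relation or it has more than $2^{n-1}$ tuples. In particular, if it is also affine, then it is a parity relation or it is full.
\item If $R$ is not affine, then projecting and fixing variables turns it into a binary relation with three tuples.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $p\notin R$ be a point of the affine hull of $R$. For each $x$, the projection of $p$ lies in the affine hull of $\exists x\,R$, which is $\exists x\,R$ itself. Thus $p+e_x\in R$. The hull of $R$ contains $p$ and all its neighbours, so it is full. Its projections are the relations $\exists x\,R$, which are therefore full.

(2) Each edge of the hypercube has an end in $R$, and the edges of one direction form a perfect matching. Hence $|R|\ge 2^{n-1}$. In case of equality, each edge has exactly one end in $R$, so $R$ is a parity relation.

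(3) Project as long as the relation stays non-affine. By (1) and (2), the result contains more than half of the points, and it is not full. So, among the edges of a given direction, some have two ends in the relation and the others have exactly one, and both kinds occur. These edges are the vertices of a hypercube, which is connected. Hence two edges of different kinds form a square, and we fix the variables that are constant on this square.
\end{proof}

\subsection{With constants, the other languages are \texorpdfstring{\PSPACE}{PSPACE}-complete}

We first obtain the clauses, and then the fork.

\begin{lemma}\label{lem:clauses}
If $\Gamma$ is not Schaefer and $\gad\Gamma$ contains both constants, then $\Cl\subseteq\gad\Gamma$.
\end{lemma}

\begin{proof}
As $\Gamma$ is not Horn, one of its relations has a prime implicate with two positive literals. Project on its support and fix its other variables so as to falsify their literals. This gives a binary relation $B_0$ with hole $00$. Dually, we get a binary relation $B_1$ with hole $11$. For every clause $K$,
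\[\exists y\,(K\vee y)\wedge B_1(y,x)\equiv K\vee\neg x,\qquad \exists y\,(K\vee \neg y)\wedge B_0(y,x)\equiv K\vee x.\]
So the signs in a clause can be changed at will. The constants are the clauses of size one, and Lemma~\ref{lem:affine}(3) provides a clause of size two.

As $\Gamma$ is not bijunctive, some prime implicate has at least three literals. Projecting and fixing as above gives a ternary relation $T$ with a hole $\alpha$. Then $\exists y_1y_2y_3\,T(y_1,y_2,y_3)\wedge\bigwedge_i(t_i\vee (y_i=\alpha_i))$ defines $t_1\vee t_2\vee t_3$.
\end{proof}

The next lemma is where Falsifier chooses between two tests.

\begin{lemma}\label{lem:overlap}
Suppose that $\Cl\subseteq\gad\Gamma$. If some $R\in\gad\Gamma$ has two prime implicates that cross without clashing, then $F\in\gad\Gamma$.
\end{lemma}

\begin{proof}
Let $\alpha\in\{0,1\}^V$ falsify both implicates, and let $\mathcal S$ be the family of the supports of all the prime implicates that $\alpha$ falsifies. No member of $\mathcal S$ contains another. Consider the gadget
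\[M(t)=\exists (y_v)_{v\in V}\; R(y)\wedge\bigwedge_{v\in V}\bigl(t_v\vee (y_v=\alpha_v)\bigr).\]
It is false exactly when $\{v:t_v=0\}$ contains a member of $\mathcal S$.

Choose distinct intersecting $S_1,S_2\in\mathcal S$ whose union $U$ is as small as possible. Take $x\in S_1\cap S_2$, $y\in S_1\setminus S_2$ and $z\in S_2\setminus S_1$. A member $S$ of $\mathcal S$ inside $U\setminus\{z\}$ is not contained in $S_2$, so it meets $S_1$. Since $S\cup S_1$ is smaller than $U$, we get $S=S_1$. Likewise, $S_2$ is the only member inside $U\setminus\{y\}$.

Fix $t_v=1$ outside $U$, and $t_v=0$ on $U\setminus\{x,y,z\}$. We obtain a monotone ternary relation $M'$ with $M'(x,y,1)\equiv x\vee y$ and $M'(x,1,z)\equiv x\vee z$. By monotonicity,
\[\forall u\,\exists p\,\exists q\; M'(x,p,q)\wedge(\neg p\vee y\vee u)\wedge(\neg q\vee z\vee\neg u)\]
is equivalent to $M'(x,y,1)\wedge M'(x,1,z)$, which is the fork.
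\end{proof}

\begin{lemma}\label{lem:fork}
If $\Cl\subseteq\gad\Gamma$ and $F\notin\gad\Gamma$, then $\Gamma$ is coaffine.
\end{lemma}

\begin{proof}
We check the two conditions of Lemma~\ref{lem:criterion}. By Lemma~\ref{lem:overlap}, crossing prime implicates of a relation of $\gad\Gamma$ always clash.

\medskip\noindent\emph{Step 1: prime implicates do not cross.}
Suppose otherwise, and let $R\in\gad\Gamma$ be a counterexample of minimum arity, on the set $V$. The supports of any crossing pair cover $V$, since we could project on their union.

Name the members of a crossing pair $K\vee\ell$ and $L$, in such a way that the variable of $\ell$ does not occur in $L$. Then $K$ is nonempty. Fix this variable so that $\ell$ is false, and call the result $R'$. The clause $K$ is a prime implicate of $R'$, because $K\vee\ell$ is prime for $R$. We claim that the implicate $L$ is also prime for $R'$. If not, $L'\vee\ell$ is an implicate of $R$ for a proper subclause $L'$ of $L$, and it contains a prime implicate $J$. The clause $J$ contains $\ell$ because $L$ is prime, and $J\ne\ell$ because $K\vee\ell$ is prime. So $J$ and $L$ cross without clashing, which is impossible. This proves the claim. By minimality, $K$ and $L$ do not cross, so they have the same support. Hence every crossing pair of $R$ has supports $V$ and $V\setminus\{z\}$ for some $z$.

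Take such a pair, falsified by $(\beta,b)$ and by $\alpha$ respectively, where $\alpha,\beta\in\{0,1\}^{V\setminus\{z\}}$. The point $(\beta,b)$ is a hole of $R$, while $(\alpha,0)$ and $(\alpha,1)$ are outside $R$. So $\alpha$ and $\beta$ differ in at least two places, and $|V|\ge3$. If they agreed on some variable, fixing it to this value would leave two crossing prime implicates, against minimality. Therefore $\beta=\alpha+\one$.

Every other prime implicate has support $V$ or $V\setminus\{z'\}$ for some $z'$, since otherwise it would form a forbidden crossing pair with the one of support $V$. Moreover $z'=z$, since two distinct supports of size $|V|-1$ intersect. The equality $\beta=\alpha+\one$ holds for every choice of the pair, so $\alpha$ and $\beta$ are unique. So is $b$, because $(\beta,b)$ is a hole. Thus $R$ has exactly two prime implicates:
\[R=(\ell_1\vee\dots\vee\ell_m)\wedge(\neg\ell_1\vee\dots\vee\neg\ell_m\vee\ell_0),\qquad m\ge2.\]

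Quantify universally the variables of $\ell_3,\dots,\ell_m$. Up to the signs of its coordinates, the result is $D(x,w,z)=(x\vee w)\wedge(\neg x\vee\neg w\vee z)$. The signs do not matter in the next gadget, which only joins a coordinate to the same coordinate of a second copy:
\[\forall x'\,\exists w\; D(x,w,z)\wedge D(x',w,z')\;\equiv\;(x\vee z')\wedge(\neg x\vee z).\]
This relation has the prime implicates $x\vee z'$ and $z\vee z'$. They cross without clashing, a contradiction.

\medskip\noindent\emph{Step 2: co-independent relations are linear clauses.}
Suppose that $R\in\gad\Gamma$ is co-independent and that its complement $N$ is not affine. Then $|N|\ge3$. Choose distinct $\alpha,\beta\in N$ at minimum distance, and let $S$ be the set of variables on which they differ. We have $|S|\ge2$. There is also a variable $z\notin S$, because three points cannot be pairwise antipodal.

Fix the variables outside $S\cup\{z\}$ as in $\alpha$, add the clause $t\vee(z=\alpha_z)$, and quantify $z$ existentially. For $t=1$, the result is always true, by co-independence. For $t=0$, it excludes only $\alpha|_S$ and $\beta|_S$, by the choice of the pair. Quantifying universally all but two variables of $S$ gives $t\vee(w+w'=c)$ for some constant $c$. Two copies in series, with $t$ fixed to $0$ in the second, give $t\vee(w=w')$.

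Since $R$ is co-independent,
\begin{equation}\label{eq:switch}
\exists w\;R(a,w)\wedge\bigl(t\vee (w=w')\bigr)\;\equiv\;t\vee R(a,w').
\end{equation}
Now apply Lemma~\ref{lem:affine}(3) to $N$. Projecting $N$ amounts to quantifying $R$ universally, and both this operation and fixing commute with the disjunction with $t$. We obtain $t\vee(\ell\wedge\ell')$ for two literals $\ell,\ell'$ on distinct variables. Its prime implicates $t\vee\ell$ and $t\vee\ell'$ cross without clashing, a contradiction.
\end{proof}

Lemmas~\ref{lem:subst}, \ref{lem:base}, \ref{lem:clauses} and~\ref{lem:fork} together give the following.

\begin{theorem}\label{thm:const}
Let $\Gamma$ be a finite language that is not Schaefer and such that $\gad\Gamma$ contains both constants. Then \Q{\Gamma}{3} is \PSPACE-complete. If $\Gamma$ is not coaffine, then so is \Q{\Gamma}{2}.
\end{theorem}

\section{Complexity of languages without constants}\label{sec:noconst}

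A relation is \emph{complementive} if it is invariant under $a\mapsto a+\one$, and a language is complementive if all its relations are. Gadgets preserve this property, so such a language expresses no constant. We first show that, outside the Schaefer languages, this is the only obstruction.

\subsection{Non-complementive languages}

\begin{lemma}\label{lem:oneconst}
If $\Gamma$ is not complementive, then $\gad\Gamma$ contains a constant.
\end{lemma}

\begin{proof}
Let $R\in\gad\Gamma$ be non-complementive of minimum arity $n$. If $n=1$, then $R$ is a constant. Suppose that $n\ge2$. In this proof we identify relations with their integer-valued indicator functions, and we set $h(a)=R(a)-R(a+\one)$. For every coordinate $x$,
\[(\exists x\,R)(a)+(\forall x\,R)(a)=R(0,a)+R(1,a).\]
The two relations on the left are complementive by minimality, so $h(0,a)+h(1,a)=0$. Thus $h$ changes sign along every edge of the hypercube, and in particular $h(0,0,a)=h(1,1,a)$.

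In the same way, the two loops on the first two coordinates add up to $R(0,0,a)+R(1,1,a)$, and this gives $h(0,0,a)+h(1,1,a)=0$. Hence $h(0,0,a)=0$, and $h$ vanishes everywhere. So $R$ is complementive, a contradiction.
\end{proof}

\begin{lemma}\label{lem:twoconst}
If $\gad\Gamma$ contains $\{0\}$ but not $\{1\}$, then $\Gamma$ is Horn or affine. If it contains $\{1\}$ but not $\{0\}$, then $\Gamma$ is dual Horn or affine.
\end{lemma}

\begin{proof}
By symmetry, it is enough to prove the first statement. We begin by observing that
\begin{equation}\label{eq:zero}
\text{every nonempty relation of $\gad\Gamma$ contains $\zero$.}
\end{equation}
Otherwise, take a tuple of minimum weight and fix its zero coordinates to $0$. Only $\one$ remains, and a projection gives $\{1\}$. Suppose now that $\Gamma$ is neither affine nor Horn.

\medskip\noindent\emph{Step 1: the clause $\neg x\vee\neg y$ belongs to $\gad\Gamma$.}
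Let $R\in\gad\Gamma$ be non-affine of minimum arity $n\ge2$. It is co-independent by Lemma~\ref{lem:affine}(1). Fixing any variable to $0$ gives an affine co-independent relation, which is full or equal to $\Even_{n-1}$, by Lemma~\ref{lem:affine}(2) and~\eqref{eq:zero}.

Suppose that fixing some variable $z$ gives $\Even_{n-1}$. Then $R$ contains $\Even_n$, by co-independence. Being non-affine, it also contains an odd tuple, and all its odd tuples have $z=1$. For $x\neq z$, the relation $\forall x\,R$ is then nonempty and all its tuples have $z=1$, against~\eqref{eq:zero}. So we always obtain the full relation, and $R$ excludes only $\one$. Quantifying $n-2$ variables universally gives $\neg x\vee\neg y$.

\medskip\noindent\emph{Step 2: the constant $\{1\}$ belongs to $\gad\Gamma$.}
Recall that Horn relations are closed under coordinatewise conjunction. Let $R\in\gad\Gamma$ now be non-Horn of minimum arity. It has a prime implicate with at least two positive literals. Project on its support, and fix to $0$ all but two of the variables that occur positively in it. The result has a hole of the form $(0,0,\one)$, so it is still not Horn. We may therefore assume that $R=R(x,y,q)$, with $q\in\{0,1\}^m$, has the hole $(0,0,\one)$. By~\eqref{eq:zero}, $m\ge1$.

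The relation $R'(y,q)=R(0,y,q)$ is Horn by minimality. It contains $(0,\one+e_i)$ for every $i$, so it contains $(0,q)$ for every $q\neq\one$.

Choose $i\le m$, and write $q=(u,p)$, where $u$ is the $i$th coordinate and $p$ is the (possibly empty) list of the others. Consider the gadget
\[G(v)=\forall p\,\forall u\,\exists x\,\exists y\; R'(y,u,p)\wedge R(x,y,v,p)\wedge(\neg x\vee\neg u).\]
Satisfier wins for $v=1$. She plays $(x,y)=(0,0)$ if $p\ne\one$, she plays $(0,1)$ if $p=\one$ and $u=1$, and she plays $(1,0)$ if $p=\one$ and $u=0$. By~\eqref{eq:zero}, she also wins for $v=0$. In that game, let Falsifier play $p=\one$ and $u=1$. The last constraint forces $x=0$, the first forces $y=1$, and the second then shows that $(1,\one+e_i)\in R'$.

This holds for all $i$, and $(1,\one)\in R'$. By closure under conjunction, $(1,q)\in R'$ for all $q$. Since $(0,\one)\notin R'$, the gadget $\forall q\,R'(y,q)$ defines $\{1\}$, a contradiction.
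\end{proof}

\subsection{Complementive languages}

Let $\NEQ$ be the relation $x\ne y$, let $\NAE_k=\{0,1\}^k\setminus\{\zero,\one\}$, and let
\[W(x,x',y,y')=(x\ne x')\vee(y\ne y').\]
If $\NEQ\in\gad\Gamma$, then $\gad\Gamma$ contains the binary equality, and it is closed under the \emph{translations} $R\mapsto R+\delta$.

\begin{lemma}\label{lem:twocases}
If $\Gamma$ is complementive and not affine, then $\gad\Gamma$ contains $\NEQ$, and it contains $\NAE_3$ or $W$.
\end{lemma}

\begin{proof}
Let $R\in\gad\Gamma$ be non-affine of minimum arity $n$, and let $N$ be its complement. Complementive relations of arity at most two are affine, so $n\ge3$. By Lemma~\ref{lem:affine}, $R$ is co-independent and $0<|N|<2^{n-1}$. For each $x$, the affine relation $\forall x\,R$ has $2^{n-1}-|N|$ tuples. It is thus neither empty nor full, and it follows that $|N|\ge2^{n-2}$.

We first find in $\gad\Gamma$ a nonempty affine relation that avoids $\zero$. If some $\forall x\,R$ avoids $\zero$, we are done. Otherwise $R$ contains $\zero$ and all the unit vectors. Choose $x$. The proper linear subspace $\forall x\,R$ misses some $e_y$, so $e_x+e_y$ is a hole of $R$. The universal loop on $x$ and $y$ is then affine, avoids $\zero$, and contains $e_z$ for any third variable $z$.

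The relation that we found has a nonempty prime implicate falsified by $\zero$. Its projection on the support of this implicate is affine and has the hole $\zero$, so it is $\Odd_k$ for some $k\ge 1$. Complementivity makes $k$ even, and existential loops give $\Odd_2=\NEQ$. From now on we may use translations.

If $n=3$, then $N$ is a pair of antipodal points, and $R$ is a translate of $\NAE_3$. Let $n\ge4$. Since $(n+1)|N|>2^n$, the balls of radius one around the points of $N$ are not disjoint, so two of these points are at distance two. After a translation, they are $\zero$ and $e_x+e_y$. The relation $\exists u\,R(u,u,a)$, with the loop on $x$ and $y$, is affine, co-independent and avoids $\zero$. Hence it is $\Odd_{n-2}$, and $n$ is even. So every point $(u,u,a)$ with $a$ even is a hole of $R$. Each odd point is adjacent to one of these holes. Therefore
\[R=\Odd_n\cup E,\]
where $E$ is a nonempty set of even tuples that all satisfy $x\ne y$. Moreover $|E|=|\forall x\,R|$ is a power of two.

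If $|E|=2^{n-2}$, then $R$ is the relation $(x\ne y)\vee\Odd_{n-2}(a)$, and existential loops inside $a$ give $W$.

Otherwise $|E|\le2^{n-3}$. Translate $R$ by an element of $E$, so that $\zero\in E$. For any two coordinates, the existential loop on them is affine and contains $\Odd_{n-2}$ and $\zero$, so it is full. Its even tuples come from $2^{n-3}$ tuples of $E$ in which the two coordinates are equal. So $|E|=2^{n-3}$, and all the coordinates are equal in every tuple of $E$. This forces $n=4$ and $E=\{\zero,\one\}$. Now $\forall x\,R$ is the ternary equality, which allows us to identify two free variables. We obtain $R(w,w,y,z)$, which is $\NAE_3(\neg w,y,z)$.
\end{proof}

With $\NAE_3$, we can simulate the constants even though we cannot define them. As in~\cite{HRT}, one universal variable is replaced by many, in such a way that Falsifier gains nothing by playing them inconsistently. Here they are the edges of a complete graph.

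\begin{lemma}\label{lem:nae}
Let $\Gamma$ be finite and complementive, with $\NEQ,\NAE_3\in\gad\Gamma$, and let $\Gamma^c$ be $\Gamma$ with the two constants added. For $d\ge2$, \Q{\Gamma^c}{d} reduces to \Q{\Gamma}{d}.
\end{lemma}

\begin{proof}
For nonempty lists $a$ and $b$, we have $\exists w\,\NAE(a,w)\wedge\NAE(\neg w,b)\equiv\NAE(a,b)$. So $\NAE_k$ has a gadget of size $O(k)$.

Let $\psi$ be an instance whose constant constraints are $v_i=b_i$, for $1\le i\le k$. By adding such constraints on new existential variables, we can assume that $k\ge3$. At the front of the prefix, put a universal variable $s_{ij}=s_{ji}$ for each pair $i\ne j$, followed by existential variables $r_1,\dots,r_k$. Replace the constraint $v_i=b_i$ by
\[(v_i+r_i=b_i)\;\wedge\;\NAE_k\bigl(r_i,(s_{ij})_{j\ne i}\bigr).\]
The new variables have degree two, and the old degrees do not change. If $r=\zero$, the rest of the game is $\psi$. If $r=\one$, it is $\psi$ with the two truth values exchanged, which has the same winner since $\Gamma$ is complementive.

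Falsifier can force $r=\zero$ by setting every $s_{ij}$ to $1$. So he wins if $\psi$ is false. Conversely, consider any values of the $s_{ij}$, and call an index $i$ \emph{uniform} if the $s_{ij}$ with $j\ne i$ are all equal. Any two uniform indices share a variable, so they all see the same value. Satisfier gives the opposite value to every $r_i$, or plays $r=\zero$ if no index is uniform. All the $\NAE_k$ constraints hold, and she wins if $\psi$ is true.
\end{proof}

With $W$, we instead encode each bit as the sum of two variables. Passing to such sums is a familiar way to handle complementive relations, see for instance~\cite{DK}.

\begin{lemma}\label{lem:w}
Let $\Gamma$ be finite, with $\NEQ,W\in\gad\Gamma$. Then \Q{\Gamma}{3} is \PSPACE-complete. If $\Gamma$ is not coaffine, then so is \Q{\Gamma}{2}.
\end{lemma}

\begin{proof}
A \emph{double variable} $t$ is a pair $(t',t'')$ of variables, and its value is $t'+t''$. Let $\mathcal D$ be the set of relations $M$ such that $M(t_1'+t_1'',\dots,t_k'+t_k'')$ belongs to $\gad\Gamma$. In a $\mathcal D$-formula, we can make each variable double and replace $Qt$ by $Qt'\,Qt''$. This changes neither the meaning nor the degrees. By Lemma~\ref{lem:subst}, it follows that $\gad{\mathcal D}=\mathcal D$, and that \Q{\Delta}{d} reduces to \Q{\Gamma}{d} for every finite $\Delta\subseteq\mathcal D$ and $d\ge2$.

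The translates of $\NEQ$ and $W$ show that $\mathcal D$ contains the clauses of size one and two. One translate of $W$ is the \emph{switch} $t\vee(w=w')$, where $t$ is double and $w,w'$ are ordinary variables. Two switches in series define $t_1\vee t_2\vee(w=w')$, whose translates give the clauses of size three. So $\Cl\subseteq\mathcal D$, and the first statement follows from Lemma~\ref{lem:base}. So does the second if $F\in\mathcal D$. We assume that $F\notin\mathcal D$, and we prove that $\Gamma$ is coaffine by Lemma~\ref{lem:criterion}.

Call a \emph{circuit} of a relation $R$ an inclusion-minimal set $S$ such that $R[S]$ is not full. Equivalently, the circuits are the minimal supports of prime implicates.

\medskip\noindent\emph{Step 1: the circuits of any $R\in\gad\Gamma$ are pairwise disjoint.}
With a double variable $t_v$ for each variable $v$ of $R$, the gadget
\[M(t)=\forall (x_v)_v\,\exists (y_v)_v\; R(y)\wedge\bigwedge_v\bigl(t_v\vee(x_v=y_v)\bigr)\]
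shows that $M\in\mathcal D$. Now $M(t)$ holds exactly when the projection of $R$ on $\{v:t_v=0\}$ is full. So the prime implicates of $M$ are the clauses $\bigvee_{v\in S}t_v$, for the circuits $S$ of $R$. They do not clash. By Lemma~\ref{lem:overlap} applied to $\mathcal D$, they do not cross.

\medskip\noindent\emph{Step 2: co-independent relations of $\gad\Gamma$ are linear clauses.}
Suppose that $R\in\gad\Gamma$ is co-independent with a non-affine complement. By~\eqref{eq:switch}, the relation $t\vee R$, with $t$ double, is in $\gad\Gamma$. Quantify variables of $R$ universally as long as its complement stays non-affine, and let $t\vee R'$ be the result. By Lemma~\ref{lem:affine}(1) and~(2) applied to the complement, $R'$ contains fewer than half of the points. It is nonempty, since its complement is not affine.

The circuits of $t\vee R'$ are the sets $S\cup\{t',t''\}$, where $S$ is a circuit of $R'$. By Step~1, $R'$ has exactly one circuit, which is nonempty. For a variable $x$ of this circuit, $\exists x\,R'$ is full. So $R'$ contains at least half of the points, a contradiction.

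\medskip\noindent\emph{Step 3: prime implicates do not cross.}
Suppose otherwise, and let $R\in\gad\Gamma$ be a counterexample of minimum arity, on the set $V$. Let $S_1,\dots,S_k$ be its circuits, which are nonempty and disjoint. Each $P_i=R[S_i]$ is co-independent, so its complement $N_i$ is affine by Step~2. Any support $U\ne V$ of a prime implicate contains some $S_i$, and $U=S_i$ because $R[U]$ is not a counterexample. Since a crossing pair exists, $V$ is a support and is not a circuit. In particular, $R$ has a hole $h$. Changing $h$ on one variable outside $S_i$ gives a tuple of $R$, so $h|_{S_i}\in P_i$.

For each $i$, choose a variable $w_i\in S_i$ and a point $n_i\in N_i$, and set
\[\delta_i=n_i+h|_{S_i}+e_{w_i},\qquad P_i'=P_i+\delta_i\in\gad\Gamma.\]
We have the following three properties.
\begin{enumerate}
\item[(a)] A point that satisfies $P_1,\dots,P_k$ is a tuple or a hole of $R$.
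\item[(b)] For any values on $S_i\setminus\{w_i\}$, some value of $w_i$ satisfies both $P_i$ and $P_i'$.
\item[(c)] If the values on $S_i\setminus\{w_i\}$ are those of $h$, then $P_i'$ forces $w_i$ to take its value in $h$.
\end{enumerate}
For (a), such a point can only falsify a prime implicate of support $V$. For (c), note that $h|_{S_i}+e_{w_i}=n_i+\delta_i\notin P_i'$. For (b), each of $P_i$ and $P_i'$ excludes at most one value of $w_i$. If they excluded different values, there would be $p,p'\in N_i$ with $p+e_{w_i}=p'+\delta_i$. Then $h|_{S_i}=p+p'+n_i$ would belong to the affine set $N_i$, which it does not.

We now build the fork on three double variables $x,y,z$. Write $w=w_1$ and $\delta=\delta_1$, and choose $s\in V\setminus S_1$. Take two lists of variables $A=(A_v)_{v\in V}$ and $B=(B_v)_{v\in V}$. Let $A^*$ and $B^*$ be the same lists with $A_s$ and $B_s$ replaced by new variables $a$ and $b$. The constraints are:
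\begin{itemize}
\item $R(A^*)$ and $R(B^*)$;
\item $P_i'(A|_{S_i})$ and $P_i'(B|_{S_i})$, for $2\le i\le k$;
\item $B_v=A_v+\delta(v)$, for $v\in S_1\setminus\{w\}$;
\item the switches $x\vee(B_w=A_w+\delta(w))$, \ $y\vee(a=A_s)$ \ and \ $z\vee(b=B_s)$.
\end{itemize}
Falsifier first chooses $A_v$ for $v\notin\{w_1,\dots,w_k\}$, and $B_v$ for $v\notin S_1\cup\{w_2,\dots,w_k\}$. Satisfier then chooses the other entries of $A$ and $B$, as well as $a$ and $b$. Each of these variables has degree at most two, so this is a gadget.

Suppose that $x=1$ or $y=z=1$. By (b), Satisfier can obtain $A|_{S_i}\in P_i\cap P_i'$ for all $i$, and $B|_{S_i}\in P_i\cap P_i'$ for $i\ge2$. She takes $B|_{S_1}=A|_{S_1}+\delta$, which belongs to $P_1$, and she takes $a=A_s$ and $b=B_s$. All the constraints hold, except possibly $R(A^*)$ and $R(B^*)$. By (a), a list that violates $R$ is a hole, so changing any one of its entries repairs it. If $x=1$, she is free to change $A_w$ and $B_w$ independently. If $y=z=1$, she is free to change $a$ and $b$. In both cases she wins.

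Suppose that $x=y=0$. Falsifier plays his entries of $A$ as in $h$. Assume that Satisfier can satisfy all the constraints. Then $B|_{S_1}=A|_{S_1}+\delta$, and $R(B^*)$ implies $B|_{S_1}\in P_1$. So $A|_{S_i}\in P_i'$ holds for $i=1$, as it does for $i\geq 2$. By (c), we get $A=h$. Hence $A^*=h\notin R$, a contradiction, and Falsifier wins. The case $x=z=0$ is symmetric, since Falsifier determines $B$ on $S_1\setminus\{w\}$ through $A$.

The gadget therefore defines $x\vee(y\wedge z)$, which contradicts $F\notin\mathcal D$.
\end{proof}

\subsection{Proof of the dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the problems are in \PSPACE. The Schaefer cases are known to be polynomial, and the coaffine case follows from Theorem~\ref{thm:algo}. Neither uses a bound on the universal variables.

Let $\Gamma$ be a language that is not Schaefer. We must show that \Q{\Gamma}{3} is \PSPACE-hard, and that so is \Q{\Gamma}{2} if $\Gamma$ is not coaffine. If $\Gamma$ is not complementive, then $\gad\Gamma$ contains both constants by Lemmas~\ref{lem:oneconst} and~\ref{lem:twoconst}, and Theorem~\ref{thm:const} applies. If $\Gamma$ is complementive, then by Lemma~\ref{lem:twocases}, $\gad\Gamma$ contains $\NEQ$ and one of $W$ and $\NAE_3$. In the first case, we apply Lemma~\ref{lem:w}. In the second, $\Gamma^c$ is not Schaefer, and it is not coaffine unless $\Gamma$ is. We apply Theorem~\ref{thm:const} to $\Gamma^c$, and then Lemma~\ref{lem:nae}.

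Finally, each chain of reductions starts from Lemma~\ref{lem:base}, and none of its steps produces a universal variable of degree more than two.
\end{proof}

\section{The ordered perfect matching game is \texorpdfstring{\PSPACE}{PSPACE}-complete}\label{sec:matching}

A formula of degree two is a game on the edges of a graph, with one constraint at each vertex. The basic example is the \emph{ordered perfect matching game}. The input is a graph, an order on its edges, and an owner, Satisfier or Falsifier, for each edge. Following the order, the owner of each edge decides whether to keep it. Satisfier wins if the kept edges form a perfect matching. When she owns all the edges, the winner is found in polynomial time by the algorithm of Edmonds~\cite{Edmonds}.

\begin{corollary}
Deciding the winner of the ordered perfect matching game is \PSPACE-complete, even on simple cubic graphs.
\end{corollary}

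\begin{proof}
Let $R=\{100,010,001\}$ be the 1-in-3 relation. The language $\{R\}$ is the standard example of a language that is not Schaefer. The complement of $R$ has five points, so $R$ is not a linear clause. It is not a product of relations of smaller arity either, since it has a prime number of tuples and no constant coordinate. By Theorem~\ref{thm:main}, \Q{\{R\}}{2} is \PSPACE-complete.

Take an instance, delete its unused variables, and add one constraint on three new existential variables. It now has $m$ constraints and $k\ge3$ variables of degree one. View the constraints as vertices, the variables of degree two as edges (possibly loops or parallel edges), and the variables of degree one as half-edges. The prefix gives the order and the owners. Counting incidences gives $m\equiv k\pmod 2$. So, whenever all the constraints hold, the number of kept half-edges has the parity of $k$.

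Consider a triangle with one half-edge at each vertex. A set of its half-edges can be completed by edges of the triangle, so as to cover each vertex exactly once, if and only if it has odd size. Join $k-2$ such triangles in a path through their half-edges. This leaves $k$ half-edges, and a set of them can be completed if and only if its size has the parity of $k$. Attach them to the $k$ half-edges of the instance, which keep their owners and their places in the order. The inner edges of the chain belong to Satisfier and come last. We obtain a cubic multigraph with the same winner.

To make it simple, take for each edge $uv$ a new copy of $K_4$ minus an edge $ab$, and replace $uv$ by $ua$ and $bv$. A perfect matching contains both or neither of $ua$ and $bv$, and either choice can be completed inside the copy. The edge $ua$ takes the owner and the place of $uv$. The other new edges belong to Satisfier and come last. The winner is again unchanged.
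\end{proof}

\end{document}
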